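# Safe On-The-Fly Control of Smooth Controllable Systems from Polynomial Data under Fast Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much data a controller needs to improve the operation of an unknown nonlinear system along one trajectory without ever violating convex constraints. The controller measures the state exactly. It knows a Lipschitz bound $L$ and the dynamics in a small recoverable region around its initial equilibrium. We present an algorithm, `LapControl`, that is safe for every system consistent with this knowledge. If the true system is twice continuously differentiable with uniformly controllable linearizations, the suitably tuned algorithm reaches an approximately first-order optimal periodic motion for a convex cost. When inputs can be updated fast enough, the number of samples is polynomial in the state dimension $n$, the bound $L$, and the other problem parameters, with degree proportional to the order of controllability. We also prove that fast updates are needed. For a double integrator whose inputs are held for a time $\Delta t$, at most a small constant times $\min\{1/n,1/L\}$, moving a unit distance safely takes $e^{\Theta(nL\Delta t)}$ hold periods, up to factors polynomial in $n/\Delta t$.

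## I. Introduction

Suppose that a vehicle has a trustworthy model only near its present operating point. Elsewhere, all that is known is a loose bound on how fast its vector field varies. The vehicle has to find a better way to operate, and it has one trajectory in which to do so. How much data does it need if it must remain recoverable at every moment?

Djeumou, Vinod, Goubault, Putot, and Topcu [1] showed that a Lipschitz bound $L$ and a few samples give rigorous enclosures of the reachable set, and used them for one-step control. The two obvious ways of extending such guarantees to long horizons are both exponentially expensive. Covering a region with data takes a number of samples exponential in the dimension $n$. Propagating an enclosure along one recorded trajectory for a time $T$ inflates it by $e^{LT}$.

We show that both exponentials can be avoided at once. Replaying a recorded input for a time $\tau$ multiplies the distance to the recorded state by at most $e^{L\tau}$. On the other hand, a Euclidean ball is covered by only $2n+1$ balls that are smaller by the factor $1-1/(2n)$. When $nL\tau$ is small, the second effect wins, and $2n+1$ recorded laps around a periodic motion certify a thin invariant tube (Theorem 1).

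`LapControl` moves this certificate through the state space. Each set of laps makes it safe to record a slightly displaced set, and a convex program chooses the displacement. Safety uses only the Lipschitz bound and the known initial region. For a smooth true system with controllable linearizations, the algorithm reaches approximate first-order optimality, and under fast sampling it does so with polynomially many samples (Theorem 2 and Corollary 2).

With slower input updates, the algorithm needs exponentially many laps. This loss is unavoidable in general. For a double integrator, we prove a lower bound for all safe deterministic controllers that matches the algorithm up to a constant in the exponent when $\Delta t\le 1/n$ and $L\Delta t$ is small (Theorem 3).

**Related work.** The guarantees in [1], [2] bound the suboptimality by the width of the current enclosure. Minimax regret bounds for nonparametric dynamics or costs deteriorate with the dimension [3], [4], and so does the cost of recovering a reachable set from samples [5]. These results concern global accuracy, which we do not seek.

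The closest certificate is the chain policy of Siegelmann and Mallada [6], which replays stored inputs by a nearest-neighbor rule. We use that idea. Their bound on the number of trajectories is exponential in $n$. Corollary 1 gives a quadratic bound under the additional hypothesis of fast local controllability.

The closest single-trajectory result is that of Prajapat, Köhler, Zeilinger, and Krause [7]. They allow noise and obtain near-optimality within a connected set of safe policies, which is stronger than our optimality notion. Their sample bound depends on the information gain of a kernel and on powers of Lipschitz constants up to the horizon. Safe exploration with only a Lipschitz bound is studied in [8]. Polynomial bounds for first-order optimality are known with resets and without safety constraints [9], and for black-box optimization whose safety relies on known smoothness constants [10]. We know of no earlier bound that is jointly polynomial in $n$, $L$, and the horizon with safety for all Lipschitz systems.

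Several ingredients are borrowed: safety as the ability to return [11], a monitor that guards an untrusted controller [12], reuse of earlier laps as a safe set [13], conditional-gradient steps [14], and affine interpolation models [15]. The quantity $e^{nL\Delta t}$ also appears as an alphabet size in quantized control of *known* systems [16].

All proofs are collected in the Appendix.

## II. Preliminaries and Problem Statement

We write $|\cdot|$ for the Euclidean norm and its operator norms, $e_l$ for the standard basis vectors, and $B^\dagger=B^{\mathrm T}(BB^{\mathrm T})^{-1}$. Balls are closed.

### A. Dynamics and Side Information

The unknown system is
$$\dot x=h(x,u)=f(x)+G(x)u. \tag{1}$$
The constraint sets $\mathcal X\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^m$ are compact and convex, and $D\ge1$ bounds the sum of their diameters. A state or input has *margin* $\mu$ if the ball of radius $\mu$ around it lies in its constraint set.

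**Side information 1 (Lipschitz bound).** For a known $L\ge1$, on $\mathbb R^n\times\mathcal U$,
$$|h(x,u)-h(x',u')|\le L\big(|x-x'|+|u-u'|\big). \tag{2}$$

**Side information 2 (Home).** The system starts at a known equilibrium $(x_\circ,u_\circ)$, and $h$ is known on $\mathcal S\times\mathcal U$ for a ball $\mathcal S\subseteq\mathcal X$. For a known $\rho\in(0,1]$, the input $u_\circ$ has margin $\rho$. Moreover, a known maneuver with inputs in $\mathcal U$, compatible with the hold period in use, takes each state within $\rho$ of $x_\circ$ to $x_\circ$ without leaving $\mathcal S$.

A control-affine system is *admissible* if it satisfies (2) and agrees with $h$ on $\mathcal S\times\mathcal U$. Outside $\mathcal S$, it may be nonsmooth, unstable, and uncontrollable.

**Definition 1 (Safety).** A controller is *safe* if, for every admissible system, it satisfies the state and input constraints at all times. If recalled at any sampling time, it must also return to $x_\circ$ in finite time within the constraints.

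### B. Steps, Plans, and Loops

Inputs are held constant for periods of length $\Delta t$. A *step* consists of $K$ hold periods and lasts $\tau=K\Delta t$. The state is sampled after each step. Let $\Psi(x,w)$ be the state reached from $x$ in one step under $w\in\mathcal U^K$. Grönwall's inequality gives
$$|\Psi(x,w)-\Psi(x',w')|\le e^{L\tau}\big(|x-x'|+|w-w'|\big). \tag{3}$$

We fix a tolerance $\mu\in(0,\rho]$ and require
$$LD\tau\le\mu/20. \tag{4}$$
Since $h(x_\circ,u_\circ)=0$, every admissible system has speed at most $LD$ in $\mathcal X$. Hence a step that starts with margin $\mu/8$ moves by at most $\mu/20$ and stays in $\mathcal X$. Also, $e^{2L\tau}<1.11$.

Fix an even integer $J\ge2$. A *plan* $z$ consists of pairs $z_j=(\bar x_j,\bar w_j)\in\mathbb R^n\times\mathbb R^{mK}$, indexed by *phases* $j$ modulo $J$. We put $\|z\|=\max_j|z_j|$. A plan is a *loop* of maps $(\Psi_j)$ if $\Psi_j(z_j)=\bar x_{j+1}$ for all $j$.

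Let $\mathcal Z$ be the compact convex set of plans whose states and inputs all have margin $\mu$. The cost $V(z)$ is known, convex, and $1$-Lipschitz. An example is a suitably scaled mean of the one-step costs of [1].

**Definition 2 (Stationarity).** A loop $z^\star$ of $\Psi$ that satisfies the constraints is *$\mu$-stationary* if $V(z^\star)\le V(\tilde z)+\mu$ for every $\tilde z\in\mathcal Z$ that is a loop of the linearizations of $\Psi$ at the points $z^\star_j$.

If the true dynamics happen to be affine, this means that $z^\star$ is within $\mu$ of the global optimum over loops in $\mathcal Z$.

### C. Problem Statement

**Problem 1 (Safe on-the-fly optimization).** Find a safe controller that brings the true system to a $\mu$-stationary loop, and bound the number of samples it needs.

The next two assumptions concern only the true system. They are used for progress and never for safety.

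**Assumption 1 (Smoothness).** The map $h$ is $\mathscr C^2$ on $\mathcal X\times\mathcal U$, with second derivative bounded by $M\ge1$.

**Assumption 2 (Controllability).** For some $\sigma>0$, the matrix $B=\partial_w\Psi(x,w)$ satisfies $BB^{\mathrm T}\succeq\sigma^2I$ whenever $x$ has margin $\mu/8$ and $w\in\mathcal U^K$.

**Example 1 (Double integrator).** Let $n=2k$, $x=(p,v)$, $\dot p=v$, and $\dot v=u$. The sets $\mathcal X$, $\mathcal U$, and $\mathcal S$ are the balls of radii $2$, $1$, and $1/4$ around the origin, which is home. For $\Delta t\le1/2$, we may take $\rho=1/100$, with a home maneuver made of two constant pieces of equal length in $[1/2,1]$. Outside $\mathcal S$, the controller can rely only on (2).

## III. Invariant Tubes of Unknown Dynamical Systems

### A. Covering a Ball by Slightly Smaller Balls

For a radius $r>0$, define
$$\eta=\frac{r}{32n},\qquad \theta=e^{-2L\tau}\Big(1-\frac1{4n}\Big).$$
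An *offset set* is a finite subset $\mathcal B$ of the ball $\{|e|\le r\}$ that contains $0$ and comes within $\theta r$ of every point of that ball.

**Lemma 1 (Offset sets).** *Every point of the ball of radius $r$ is within $(1-\frac1{2n})r$ of one of the $2n+1$ points $0,\pm re_l/\sqrt n$. If $nL\tau\le1/8$, these points form an offset set. Under (4), there is always an offset set with $O(n^{5/2}e^{2nL\tau})$ points.*

### B. Invariance by Replay

A *lap* is a record of $J$ consecutive steps starting at phase $0$. Given points $\bar x_j$, a *certificate* consists of one lap for each $b\in\mathcal B$, with inputs $w^b_j\in\mathcal U^K$ and states $x^b_0,\dots,x^b_J$ satisfying
$$|x^b_j-\bar x_j|\le\eta\ \ (j\text{ even}),\qquad |x^b_j-\bar x_j-b|\le\eta\ \ (j\text{ odd}). \tag{5}$$
Thus lap $b$ repeatedly moves out by $b$ and comes back.

**Theorem 1 (Invariant tube).** *Assume (4), and let a certificate be given. Let $j$ be odd and $|x-\bar x_j|\le r$, and let $b\in\mathcal B$ be nearest to $x-\bar x_j$. For every system that satisfies (2) and reproduces the laps, the inputs $w^b_j,w^0_{j+1}$ take $x$ to within $r-\eta$ of $\bar x_{j+2}$. Each of the three sampled states is within $r$ of a recorded state.*

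The certificate does not determine the vector field accurately on the tube. It stores one way of removing an error in each of a few directions. At an equilibrium, the same idea gives practical stabilization.

**Corollary 1 (Stabilization from quadratically many transitions).** *Let $nL\tau\le1/4$ and $0<\varepsilon<R$. Suppose that every state within $R$ of $x_\circ$ can be steered to $x_\circ$ in time $\tau$ by a measurable input in $\mathcal U$. Then there are $2n\lceil4n\ln(R/\varepsilon)\rceil$ such transitions and a rule for replaying them with the following property. For every system that satisfies (2), has the equilibrium $(x_\circ,u_\circ)$, and reproduces the transitions, the sampled state goes from the ball of radius $R$ around $x_\circ$ into the ball of radius $\varepsilon$ and stays there.*

This corollary needs no derivatives. For small $R$, it applies to the unicycle of [1] at rest, whose linearization is uncontrollable.

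## IV. Safe Control Synthesis along a Single Trajectory

The laps of a certificate are themselves excursions into unknown territory. `LapControl` records them by repeating one experiment, called a *round*, with a slowly changing plan.

### A. Rounds

The algorithm has one tuning parameter,
$$\Lambda\ge\max\{n,m,K,J,D,100/\mu\}. \tag{6}$$
It uses $r=\Lambda^{-\alpha}$, $\lambda=r^{3/2}$, and an offset set $\mathcal B$. Here $\alpha\ge1$ is an absolute constant fixed in the proof.

The algorithm maintains a plan $z$ and a *model*, which consists of affine maps $\hat\Psi_j$ with Jacobians $(\hat A_j,\hat B_j)$. At phase $j$ and measured state $x$, it uses two instructions:
$$\begin{aligned}
\mathrm{Aim}(b):&\quad w=\bar w_j+\hat B_j^\dagger\big(b-\hat A_j(x-\bar x_j)\big),\\
\mathrm{Try}(a):&\quad w=\bar w_j+a.
\end{aligned}$$

Put $d=n+mK$. Every round executes the following laps in the same order.

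1. For each $b\in\mathcal B$, run one lap with $\mathrm{Aim}(b)$ at even phases and $\mathrm{Aim}(0)$ at odd phases.
2. For each phase $j$ and each $(b,a)\in\{0,re_1,\dots,re_d\}\subset\mathbb R^n\times\mathbb R^{mK}$, run three laps. Use $\mathrm{Try}(a)$ at phase $j$ of the middle lap, $\mathrm{Aim}(b)$ in the step before it, and $\mathrm{Aim}(0)$ elsewhere.

A round is *accepted* if its first sample is within $\eta$ of $\bar x_0$, each $\mathrm{Aim}(b)$ at phase $j$ ends within $\eta$ of $\bar x_{j+1}+b$, and all its samples have margin $\mu/4$. The first part of an accepted round is a certificate.

The second part supplies $d+1$ Try steps per phase. Their affine interpolants form a new model $\hat\Psi^+$. The *defect* of a plan in this model is $\operatorname{def}_j(z)=\hat\Psi^+_j(z_j)-\bar x_{j+1}$.

### B. Monitoring and Retreat

A proposed step $(x,w)$ *passes the test* against a recorded step $(x',w')$ if
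$$w\in\mathcal U^K\quad\text{and}\quad|x-x'|+|w-w'|\le\eta. \tag{7}$$
Tests are made before the input is applied.

> **Algorithm 1: `LapControl`**
>
> 1. Let $z$ be the constant plan at home, and let $\hat\Psi$ be the known linearization there.
> 2. Simulate a round with the known dynamics. If it stays within $\rho$ of $x_\circ$, uses inputs in $\mathcal U$, and is accepted, execute it. Otherwise, apply $u_\circ$ forever.
> 3. Compute $\hat\Psi^+$ from the last round.
> 4. Minimize $V(\hat z)$ over $\hat z\in\mathcal Z$ subject to $|\operatorname{def}_j(\hat z)|\le r^{1/2}$ for all $j$.
> 5. If this program is infeasible or $V(\hat z)\ge V(z)-\mu/2$, keep $z$ and $\hat\Psi$ and execute $\mathrm{Aim}(0)$ forever. Test each step against the step of the same phase in lap $0$ of the last certificate.
> 6. Otherwise, set $z^+=(1-\lambda)z+\lambda\hat z$, and subtract $(\hat B^+_j)^\dagger\operatorname{def}_j(z^+)$ from its $j$th input for each $j$. Require $\|z^+-z\|\le\eta$.
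> 7. Replace $(z,\hat\Psi)$ by $(z^+,\hat\Psi^+)$. Execute a round, testing each step against the same step of the preceding round. Require acceptance, and go to line 3.
>
> After a recall, a failed test or requirement, or an undefined operation, *retreat*.

To retreat, the algorithm replays at most three steps of the last accepted round to enter its tube. It then applies Theorem 1 to the accepted rounds in reverse order and finishes with the home maneuver. The Appendix specifies these steps.

### C. Guarantees

**Theorem 2 (Safety and sample complexity).** *There are absolute constants $\alpha$ and $C$ such that the following holds under (4) and (6).*

*(i) `LapControl` is safe.*

*(ii) Suppose that the true system satisfies Assumptions 1 and 2 with $M,1/\sigma\le\Lambda$, and that no recall occurs. After at most $|\mathcal B|\Lambda^C$ steps, the sampled states and inputs stay forever within $r$ of a $\mu$-stationary loop.*

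By Lemma 1, the bound is $(2n+1)\Lambda^C$ when $nL\tau\le1/8$. In the proof, each Aim step erases earlier errors to first order, so they do not accumulate along a lap or across rounds.

The next statement removes the discretization from both the hypothesis and the optimality guarantee.

**Corollary 2 (Polynomial data).** *Let Assumption 1 hold. Suppose that, along every trajectory of duration $t\le1$ within the constraints, the linearized dynamics have controllability Gramian at least $(t/M)^qI$, where $q\ge1$. Let $c(x,u)$ be convex and $1$-Lipschitz, $T\ge1$, and $0<\varepsilon\le\rho$.*

*The hold period and the other parameters can be chosen from these constants so that `LapControl` is safe and, without a recall, after*
$$(2nmLMDT/\varepsilon)^{O(q)}$$
*hold periods stays within $\varepsilon$ of a $T$-periodic trajectory $(x^\star,u^\star)$ of the true system. Among the $T$-periodic trajectories of the dynamics linearized along $(x^\star,u^\star)$, none with margin $\varepsilon$ has a mean cost lower by more than $\varepsilon$. Incorrect values of $M$ and $q$ do not affect safety.*

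**Remark 1.** A linear system with controllability index $\nu$ has $q=2\nu-1$ [17]. A mechanical system $\dot p=v$, $\dot v=\phi(x)+\Gamma(x)u$ with uniformly invertible $\Gamma$ has $q=3$ in every dimension. Indeed, cubic interpolation steers its linearization to any unit vector with input energy $O(t^{-3})$. The constant $M$ records the conditioning.

## V. Dependence on the Hold Period

For Example 1, let $N^\star$ be the least number of hold periods in which a safe deterministic controller brings the true system to $p_1\ge1$. The controller may use the entire past of $x$ and $\dot x$. It may even be designed for the double integrator, provided that it is safe for every admissible system.

**Theorem 3 (Exponential law).** *There are absolute constants $c_0,C_0>0$ such that, in Example 1 with $L\Delta t\le c_0$,*
$$c_0\exp\big(c_0\min\{nL\Delta t,\;L\}\big)\ \le\ N^\star\ \le\ (n/\Delta t)^{C_0}\exp(4nL\Delta t).$$
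*The lower bound holds even without the recall requirement.*

For $\Delta t\le1/n$, both exponents are of order $nL\Delta t$. For instance, let $L=n$. With $\Delta t=c_0/n$, every safe deterministic controller needs exponentially many hold periods in $n$. With $\Delta t=c_0/n^2$, polynomially many suffice.

The lower bound uses a system that pushes the position in one fixed direction, at a speed proportional to the distance from the recorded trajectory. The direction is chosen so that no short sequence of recorded motions can counteract it.

**Remark 2.** This perturbation acts on the equation $\dot p=v$. The lower bound therefore does not apply when that equation is available as side information, as in the quadrotor experiment of [1].

## VI. Conclusion

A Lipschitz bound and a small known home region suffice for safe on-the-fly optimization. For smooth systems with a bounded order of linear controllability, fast input updates make the data needed for first-order optimality polynomial. For the double integrator, in the range where the bounds of Theorem 3 match, the product $nL\Delta t$ determines the exponential cost of slower updates.

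These are complexity results. The polynomial degrees have not been optimized, the tubes are thin, and measurements are exact. We do not claim global optimality for nonlinear dynamics.

## Appendix

### Proof of Lemma 1

The first claim is clear for $n=1$. For $n\ge2$ and $|e|\le r$, some coordinate of $e$ has magnitude at least $|e|/\sqrt n$. The corresponding point $b=\pm re_l/\sqrt n$ satisfies
$$|e-b|^2\le|e|^2-2r|e|/n+r^2/n\le r^2(1-1/n),$$
because the middle expression is convex in $|e|\in[0,r]$. This proves the first claim. If $nL\tau\le1/8$, then $\theta\ge(1-\frac1{4n})^2\ge1-\frac1{2n}$.

Rogers [18] proved that, for $n\ge9$ and $1<R<n$, a ball of radius $R$ in $\mathbb R^n$ is covered by $O(n^{5/2}R^n)$ unit balls. Take $R=1/\theta<2$, so that $R^n\le\frac43e^{2nL\tau}$. Rescale, project the centers onto the ball, and add $0$. For $n<9$, a bounded number of points suffices. ∎

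### Proof of Theorem 1

Let $x'$ and $x''$ be the next two samples. By (5), $|x-x^b_j|\le\theta r+\eta$. By (3),
$$|x'-x^b_{j+1}|\le e^{L\tau}(\theta r+\eta).$$
Both $x^b_{j+1}$ and the starting state of the step of lap $0$ at phase $j+1$ are within $\eta$ of $\bar x_{j+1}$. This includes the case $j+1=J$. Therefore
$$|x''-x^0_{j+2}|\le e^{2L\tau}(\theta r+3\eta)\le(r-8\eta)+4\eta.$$
All three bounds are at most $r$. Finally, $|x^0_{j+2}-\bar x_{j+2}|\le\eta$. ∎

### Proof of Corollary 1

Put $R_l=Re^{-l/(4n)}$ and $l_0=\lceil4n\ln(R/\varepsilon)\rceil$. For $0\le l<l_0$, record transitions to $x_\circ$ from the points $x_\circ\pm R_le_i/\sqrt n$. Resting at $x_\circ$ is another known transition.

From a state within $R_l$ of $x_\circ$, replay the nearest of these $2n+1$ transitions. By Lemma 1 and Grönwall's inequality, the next state is within $e^{L\tau}(1-\frac1{2n})R_l\le R_{l+1}$ of $x_\circ$. Use the levels in order and then repeat the last one. ∎

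### Proof of Theorem 2(i)

Fix an admissible system. The first round takes place where the dynamics are known. It therefore coincides with its simulation and satisfies the constraints, and the home maneuver is available throughout.

After that round and until a retreat begins, each sampled state is within $2\eta$ of the endpoint of a step of the last accepted round. Indeed, either that round has just ended, or the preceding step passed (7) and (3) applies.

The retreat replays that round from the corresponding index until the first recorded state that follows an $\mathrm{Aim}(0)$. By the form of a round, this takes zero, one, or two steps. The state is then within $2e^{2L\tau}\eta\le3\eta$ of the record, and hence within $4\eta$ of a plan state $\bar x_j$. If $j$ is even, replay the step of lap $0$ at phase $j$. This ends within $5e^{L\tau}\eta+\eta\le r$ of $\bar x_{j+1}$. In both cases, Theorem 1 now applies.

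Two steps later, the state is within $r-\eta$ of that round's plan. By line 6, it is within $r$ of the preceding round's plan, again at an odd phase. Repeating this argument brings it within $r\le\rho$ of $x_\circ$, and the home maneuver completes the return.

Between the first round and the home maneuver, every input has either passed (7) or been recorded earlier, so it lies in $\mathcal U^K$. Every sampled state is within $r\le\mu/100$ of a sample of an accepted round, so it has margin $\mu/8$. By (4), the constraints also hold between samples. ∎

### Proof of Theorem 2(ii)

We write $X\lesssim Y$ if $X\le\Lambda^{C'}Y$ for an absolute constant $C'$ that depends neither on $\alpha$ nor on the round. If $s>s'$ are fixed, then $X\lesssim r^s$ implies $X\le r^{s'}$ for large $\alpha$. Only finitely many such comparisons occur, and they determine $\alpha$. Put
$$\delta=r^{4/3},\qquad E=13dM.$$

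**Step 1: Regularity.** Consider the convex set of $(x,w)$ with $x$ of margin $\mu/8$ and $w\in\mathcal U^K$. There, $|\Psi'|\le2$ by (3). The first variation of the pair $(x(t),u(t))$ in a unit direction also has norm at most $2$. The second variational equation then gives
$$|\Psi''|\le4M\tau e^{L\tau}\le M.$$

Call a model *accurate at $z$* if, for all $j$,
$$|\hat\Psi_j(z_j)-\Psi(z_j)|\le Er^2,\qquad|\hat\Psi'_j-\Psi'(z_j)|\le Er. \tag{8}$$
Write $\Psi'(z_j)=(A_j,B_j)$. Since $Er\le\sigma/2$, an accurate model satisfies $|\hat B_j^\dagger|\le2/\sigma$. Differentiating $B\mapsto B^{\mathrm T}(BB^{\mathrm T})^{-1}$ also gives $|\hat B_j^\dagger-B_j^\dagger|\lesssim r$.

**Step 2: One round.** We shall prove inductively that each round starts with the following properties.

- (a) The plan $z$ is within $\mu/2$ of $\mathcal Z$, and so has margin $\mu/2$.
- (b) The plan is a loop of the model, and the model is accurate at $z$.
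- (c) The first sample is within $2\delta$ of $\bar x_0$.

They hold for the first round. Assume them for some round, and first analyze that round without its tests.

An $\mathrm{Aim}(b)$ that starts within $4r$ of $\bar x_j$ uses an input with $|w-\bar w_j|\lesssim r$. By (a), this input lies in $\mathcal U^K$. By (b), the model predicts exactly $\bar x_{j+1}+b$. Taylor's theorem and (8) give
$$|\Psi(x,w)-\bar x_{j+1}-b|\lesssim r^2, \tag{9}$$
so this error is at most $\delta$.

A Try always follows an Aim. It therefore starts within $2r$ of $\bar x_j$ and ends within $3e^{L\tau}r+Er^2\le4r$ of $\bar x_{j+1}$. Hence all samples are within $4r$ of the plan, (9) holds throughout, and the round is accepted. In particular, the simulation in line 2 succeeds.

**Step 3: The tests pass.** Number the steps of a round by $i$, with phase $j=i\bmod J$. Define ideal offsets by $\xi_0=0$ and
$$\begin{aligned}
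\mathrm{Aim}(b):&\quad \upsilon_i=B_j^\dagger(b-A_j\xi_i),\quad \xi_{i+1}=b,\\
\mathrm{Try}(a):&\quad \upsilon_i=a,\quad \xi_{i+1}=A_j\xi_i+B_ja.
\end{aligned}$$
The actual state offset differs from $\xi_i$ by at most $2\delta$ initially and after each Aim. After a Try, Taylor's theorem shows that the difference is $\lesssim\delta$. Step 1 then bounds the input errors, giving
$$|x_i-\bar x_j-\xi_i|+|w_i-\bar w_j-\upsilon_i|\lesssim\delta. \tag{10}$$

Each pair $(\xi_i,\upsilon_i)$ involves the true Jacobians at no more than two phases. It is thus a Lipschitz function of $z$ with constant $\lesssim1$. Step 5 shows that consecutive plans differ by at most $\delta$. Applying (10) to two consecutive rounds, the distance in (7) is $\lesssim\delta$ and hence at most $\eta$. All tests pass.

**Step 4: The new model.** Fix $j$ and put $e_0=0$. By (9), the Try steps evaluate $\Psi$ at points $\zeta_0,\dots,\zeta_d$ with
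$$|\zeta_l-z_j-re_l|\le\delta\le r/(4d).$$
The matrix with columns $(\zeta_l-\zeta_0)/r$, for $1\le l\le d$, is within $1/2$ of the identity.

Subtract the first-order Taylor polynomial of $\Psi$ at $z_j$ from $\hat\Psi^+_j$. The difference is affine and has norm at most $2Mr^2$ at each $\zeta_l$. Its linear part therefore has norm at most $8\sqrt d\,Mr$.

At any point within $r$ of $z_j$, the value error of $\hat\Psi_j^+$ is consequently at most $(2+10\sqrt d+\frac12)Mr^2$. Its Jacobian error is at most $(8\sqrt d+1)Mr$. Thus $\hat\Psi^+$ is accurate at every plan within $r$ of $z$, with the same constant $E$.

**Step 5: The new plan.** By (b), $|\Psi(z_j)-\bar x_{j+1}|\le Er^2$, so $|\operatorname{def}_j(z)|\le2Er^2$. Suppose that line 6 is reached. Since the defect is affine, the convex combination there has defect at most $(2E+1)r^2$.

The input correction removes this defect exactly. Its norm is $\lesssim r^2$, and hence at most $\lambda\mu/4$. By convexity,
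$$\begin{aligned}
\operatorname{dist}(z^+,\mathcal Z)&\le(1-\lambda)\mu/2+\lambda\mu/4\le\mu/2,\\
V(z^+)&\le V(z)-\lambda\mu/4,\\
\|z^+-z\|&\le\lambda(D\sqrt K+1)\le\delta\le\eta.
\end{aligned}$$
The first inequality gives (a) for the next round. The third, together with Step 4 and (9), gives (b) and (c). This closes the induction.

The cost varies by at most $D\sqrt K$ over plans within the constraints. Hence line 5 ends the search after at most $1+4D\sqrt K/(\lambda\mu)$ rounds. Each round has $J\big(|\mathcal B|+3J(d+1)\big)$ steps, which gives the claimed count.

**Step 6: The final loop.** Let $z$ be the final plan. For each $j$, consider the map
$$y\mapsto y-\Psi(\bar x_j,\bar w_j+B_j^\dagger y)+\bar x_{j+1}$$
on the ball $|y|\le2Er^2$. Its value at zero has norm at most $Er^2$. Its derivative has norm at most $2ME r^2/\sigma^2\le1/2$. It therefore has a fixed point. These fixed points define a loop $z^\star$ of $\Psi$ with $\|z^\star-z\|\lesssim r^2$, which satisfies the constraints.

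Let $\tilde z\in\mathcal Z$ be a loop of the linearizations at $z^\star$. Since $\hat\Psi^+$ is accurate at $z^\star$,
$$|\operatorname{def}_j(\tilde z)|\le Er^2+ErD\sqrt K\le r^{1/2}.$$
Thus $\tilde z$ is feasible in line 4. The stopping rule gives $V(z)\le V(\tilde z)+\mu/2$, so $z^\star$ is $\mu$-stationary.

In line 5, estimate (9) continues to hold, and the states and inputs remain within a distance $\lesssim\delta$ of $z$. The same is true of lap $0$ by (10). All later tests therefore pass, and the distance to $z^\star$ stays below $r$. ∎

### Proof of Corollary 2

Take $\mu=\varepsilon/2$, and let $J$ be the least even integer with $J\ge20nLDT/\mu$. Set
$$\tau=T/J,\qquad\gamma=(\tau/M)^q,\qquad K=\lceil64L^2M/(\gamma\mu)\rceil.$$
Then (4) holds, and we may take $|\mathcal B|=2n+1$. Let $V(z)$ be the mean of $c(\bar x_j,\bar w_{j,l})$ over all phases $j$ and hold periods $l$.

Along a step starting with margin $\mu/8$, put $H(t)=\Phi(\tau,t)G(x(t))$, where $\Phi$ is the transition matrix of the linearization. We have $|H|\le2L$ and $|\dot H|\le2(L^2+MLD)$. Let $\bar H$ be obtained by averaging $H$ on each hold period. By (4),
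$$|H-\bar H|\le\beta:=LM/K\le\sqrt\gamma/2.$$
Since $\int HH^{\mathrm T}\succeq\gamma I$, the triangle inequality in $L^2$ gives $\bar W:=\int\bar H\bar H^{\mathrm T}\succeq\gamma I/4$. Moreover, $BB^{\mathrm T}=(\tau/K)\bar W$. Assumption 2 therefore holds with $\sigma^2=\tau\gamma/(4K)$.

Theorem 2 now applies with $\Lambda=(2nmLMDT/\varepsilon)^{O(q)}$. Let $(x^\star,u^\star)$ be the trajectory of its loop $z^\star$. Grönwall's inequality gives the tracking claim between samples.

Let $(\tilde x,\tilde u)$ be a periodic trajectory of the linearized dynamics with margin $2\mu$. Form a plan by sampling $\tilde x$ and averaging $\tilde u$ on each hold period. In each step, the averaging changes the linearized endpoint by $-y$, where
$$y=\int(H-\bar H)(\tilde u-u^\star),\qquad|y|\le\tau\beta D\le\beta.$$
Adding the piecewise-constant input $\bar H^{\mathrm T}\bar W^{-1}y$ cancels this change. Its values have norm at most $8L\beta/\gamma\le\mu/8$. We obtain a loop $\tilde z\in\mathcal Z$ of the linearizations at $z^\star$.

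Within a step, $x^\star$ moves by at most $\mu/20$, and $\tilde x$ by at most $2LD\tau\le\mu/10$. Stationarity and Jensen's inequality give
$$\frac1T\int c(x^\star,u^\star)\le V(\tilde z)+\mu+\frac\mu{20}\le\frac1T\int c(\tilde x,\tilde u)+\mu\Big(1+\frac1{20}+\frac1{10}+\frac18\Big).$$
The last term is less than $\varepsilon$. Safety follows from Theorem 2(i), whose hypotheses involve neither $M$ nor $q$. ∎

### Proof of Theorem 3

**Upper bound.** Take $K=J=2$, $D=6$, and $\mu=1/100$. Condition (4) holds for small $c_0$. We have
$$\partial_w\Psi=\begin{pmatrix}3\Delta t^2/2&\Delta t^2/2\\ \Delta t&\Delta t\end{pmatrix}\otimes I_k,$$
so we may take $\sigma=\Delta t^2/2$, $M=1$, and $\Lambda=\max\{n,2/\Delta t^2\}$.

Let $V$ be minus the mean of $p_1$ over the plan states. The dynamics are linear, and rest at $p=\frac32e_1$ is a loop in $\mathcal Z$. Hence every $\mu$-stationary loop has a state with $p_1\ge\frac32-\mu$. Theorem 2 and Lemma 1 give the bound.

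**Lower bound.** Suppose that a controller keeps every admissible system in $\mathcal X$ and brings the true system to $p_1\ge1$ within $N$ hold periods. Put
$$\ell=L/20,\qquad\kappa=\ell\Delta t\le1/20,\qquad s=\lceil15/\kappa\rceil.$$
Then $s+1\le16/\kappa$. We may assume $k\ge2$ and $\ell\ge128$, since otherwise the claim is trivial for small $c_0$. Write $t_j=j\Delta t$ and $I_j=[t_j,t_{j+1}]$.

*Step 1: A direction that the data miss.* On $I_j$, the true position and velocity lie in
$$Y_j=\operatorname{span}\{p(t_j),v(t_j),u_j\}\subseteq\mathbb R^k,\qquad0\le j<N.$$
Let $\mathscr Y$ be the family of sums of $4s+4$ of these spaces, with repetition allowed. We seek a unit vector $\omega\perp e_1$ such that
$$\operatorname{dist}(\omega,Y)\ge1/2\quad\text{for all }Y\in\mathscr Y. \tag{11}$$

Choose $\omega$ by normalizing a standard Gaussian vector in $e_1^\perp$. Fix $Y\in\mathscr Y$, and let $Y'$ be its projection onto $e_1^\perp$, of dimension $d'\le12(s+1)$. Split the Gaussian vector into $\zeta_1\in Y'$ and $\zeta_2\perp Y'$. If $\operatorname{dist}(\omega,Y)<1/2$, then $|\zeta_1|^2>3|\zeta_2|^2$. This event has probability at most
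$$\mathbb E\,e^{(|\zeta_1|^2-3|\zeta_2|^2)/4}=5^{d'/2}(2/5)^{(k-1)/2}.$$

If no vector satisfies (11), the union bound gives $(12N)^{4(s+1)}\ge(5/2)^{(k-1)/2}$. Thus
$$12N\ge\exp\big((k-1)\kappa/140\big), \tag{12}$$
which proves the claim. We henceforth assume (11).

*Step 2: A second admissible system.* Let $P_j=\max\{3/4,\max_{t\le t_j}p_1(t)\}$ on the true run. For some $i<N$, we have $P_{i+1}\ge P_i+1/(4N)$. Let $\mathcal T$ be the true state trajectory up to $t_i$.

Let $\chi$ be zero on $(-\infty,1/4]$, one on $[1/2,\infty)$, and linear in between. Consider
$$\dot p=v+\ell\,\chi(p_1)\min\{\operatorname{dist}(x,\mathcal T),4\}\,\omega,\qquad\dot v=u. \tag{13}$$
Its Lipschitz constant in $x$ is at most $1+17\ell\le L$, and it agrees with the true system on $\mathcal S\cup\mathcal T$. It is therefore admissible. Its run coincides with the true run up to $t_i$, and the controller applies the same input on $I_i$.

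From now on, $x=(p,v)$ denotes the run of (13), extended to negative times by rest at the origin. It stays in $\mathcal X$ by hypothesis. Let $g(t)=\operatorname{dist}(x(t),\mathcal T)\le4$, and let $g_j$ be the mean of $g$ on $I_j$. Then $g_j=0$ for $j<i$.

Since $\omega\perp e_1$, the coordinate $p_1$ is the same in both runs on $I_i$, and $|\dot p_1|\le2$ at all times. As $g\ge p_1-P_i$, we obtain
$$\Delta t\,g_i\ge1/(64N^2). \tag{14}$$
Also, $p_1\ge3/4$ somewhere in $I_i$, so $p_1\ge1/2$ on $[t_i,t_i+1/8]$. Consequently,
$$\dot p=v+\ell g\,\omega\qquad\text{for all }t\le t_i+1/8. \tag{15}$$

*Step 3: An inequality on short windows.* Let $j_1=j_0+2s$, with $I_{j_1}$ ending by $t_i+1/8$. For each $j_0\le j\le j_1$, choose a time in the first third of $I_j$ and a time in its last third at which $g\le3g_j$. Also choose $t'\in I_{j_0}$ with $g(t')\le g_{j_0}$, and $t''\in I_{j_1}$ with $g(t'')\le g_{j_1}$.

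At each of these $4s+4$ times, take a nearest point of $\mathcal T$. The positions and velocities of all these points lie in one space $Y\in\mathscr Y$.

On $I_j$, the velocity is affine. It is therefore a linear combination of its two selected values, with coefficients whose magnitudes sum to at most $3$. Hence $\operatorname{dist}(v(t),Y)\le9g_j$ on $I_j$.

Integrating (15) gives
$$\ell\Big(\int_{t'}^{t''}g\Big)\omega=p(t'')-p(t')-\int_{t'}^{t''}v.$$
Take distances to $Y$ and use (11):
$$\frac\kappa2\sum_{j_0<j<j_1}g_j\le g_{j_0}+g_{j_1}+9\Delta t\sum_{j_0\le j\le j_1}g_j.$$
Since $9\Delta t\le\kappa/4\le1/4$, it follows that
$$\kappa\sum_{j_0<j<j_1}g_j\le5(g_{j_0}+g_{j_1}). \tag{16}$$

*Step 4: Exponential growth.* Let $S_l$ be the sum of $g_j$ over the block $i+ls\le j<i+(l+1)s$. Sum (16) over all $j_0$ in block $l-1$. Each left-hand side contains block $l$, and $j_1$ runs through block $l+1$. Since $\kappa s\ge15$,
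$$3S_l\le S_{l-1}+S_{l+1}.$$
As $S_{-1}=0$, induction gives $S_{l+1}\ge2S_l$ while the blocks end by $t_i+1/8$.

Each block lasts at most $16/\ell$, so this reaches block $l_1=\lfloor\ell/128\rfloor-1$. By (14) and $g\le4$,
$$\frac{2^{l_1}}{64N^2}\le\Delta t\,S_{l_1}\le\frac{64}{\ell}\le1.$$
Therefore $N\ge2^{\ell/256}/16$. Either this bound or (12) holds, which proves the lower bound. ∎
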